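\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{la}{Lemma}[section]
\newtheorem{thm}[la]{Theorem}
\newtheorem{cor}[la]{Corollary}
\newtheorem{den}{Definition}
\newtheorem{example}{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\supp}{supp}
\def\proof{\noindent{\bf Proof.\quad}}
\def\qed{\hspace*{\fill}\vrule height6pt width4pt depth0pt\medskip}

\title{A Short Proof of the Decoding Theorem for Multi-Group Testing
under Standard Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang, Chen, Guo and Huang proved that a $t\times n$ additive
$(w,2d)$-disjunct matrix identifies every $d$-sparse vector with entries in a
finite set $D\subset\real$ in $O(|D|tn^{d+1})$ operations, provided that $w$
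reaches a threshold depending on $D$. This paper gives a short, self-contained
proof by diagonal dominance and Gaussian elimination. The proof makes no use of
$D$. It shows that an additive $(1,2d-1)$-disjunct matrix identifies every
$d$-sparse real vector in $O(tn^d)$ operations. As in the original theorem,
outcomes are noiseless and arithmetic is exact.
\end{abstract}

\section{Introduction}

Group testing seeks a few exceptional items in a large population by examining
pools of items. In the {\it multi-group testing} model of Chang, Chen, Guo and
Huang \cite{CCGH}, every item carries a real number, a pool may hold several
copies of an item, and a test reports the sum of the numbers in the pool.
Negative numbers represent inhibitors, which can offset the positive items.

In symbols, the unknown is a vector $\x\in D^n$, where $D\subset\real$ is a
known finite set containing $0$. The vector is {\it $d$-sparse}: at most $d$ of
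its entries are nonzero, where $1\le d\le n$. A nonadaptive strategy is a
$t\times n$ matrix $A=[a_{ij}]$ that is {\it $q$-ary}, meaning that its entries
lie in $\{0,1,\dots,q-1\}$. To {\it identify} $\x$ is to compute it from the
outcome vector $\vv=A\x$. As in \cite{CCGH}, each arithmetic operation or
comparison on real numbers is exact and counts as one operation.

\subsection*{Motivation and related work}

Additive $(w,d)$-disjunct matrices (Definition \ref{disjunct} below) were
introduced in \cite{CCGH}. They extend the binary disjunct matrices of Kautz and
Singleton \cite{KS64} and are close to the SQ-disjunct codes of Emad and
Milenkovic \cite{EM12}. The main theorem about them \cite[Theorem 3.2]{CCGH}
concerns sets $D$ with elements of both signs. It says that an additive
$(w,2d)$-disjunct matrix identifies $\x$ in $O(|D|tn^{d+1})$ operations once $w$
reaches a threshold determined by the gaps in $D$.

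The proof in \cite{CCGH}, which is the only earlier one we know, recovers $\x$
one value of $D$ at a time. A threshold test locates the support when $D$ is
nonnegative, and a recursion of subtractions and rescalings then settles this
one-sided case. A second test, minimized over all ways of compensating for $d$
possible inhibitors, locates the positive entries in the general case. A second
recursion finds their values, and the negative entries are passed back to the
one-sided case.

We replace all of these steps by two classical ideas. The first is the
largest-coordinate proof of the L\'evy--Desplanques theorem, which states that a
strictly diagonally dominant matrix is nonsingular; see Taussky \cite{T49}. The
second comes from compressed sensing: if every $2d$ columns are linearly
independent, then a $d$-sparse solution is unique and can be found by trying all
supports \cite{GR97,DE03}, \cite[Chapter 2]{FR13}. Donoho and Elad \cite{DE03}
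already obtained such independence from diagonal dominance, applied to Gram
matrices. For binary matrices, the use of group testing designs to recover real
vectors is also known; see Cormode and Muthukrishnan \cite{CM06} and, closest to
our setting, Sasmal, Thoota and Murthy \cite{STM19}, who use disjunct matrices
as sensing matrices.

\subsection*{Our contribution}

Our observation is that, for $w\ge1$, additive disjunctness is itself a diagonal
dominance condition on submatrices of $A$. The values of $\x$ can therefore be
found all at once by linear algebra. It follows that any additive
$(1,2d-1)$-disjunct matrix identifies every $d$-sparse $\x\in\real^n$ in
$O(tn^d)$ operations. This contains the theorem of \cite{CCGH}, with a weaker
hypothesis and an operation bound smaller by a factor of $|D|n$. The entire
argument is Lemma \ref{dominance} and Theorem \ref{main}, each proved in one
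paragraph. Apart from Gaussian elimination, it takes no result from elsewhere.

Section 2 proves the lemma and notes what it gives in the one-sided case.
Section 3 proves the main theorem, without using the one-sided case. It ends
with a supplement: for $D$ and $w$ as in the theorem of \cite{CCGH}, an additive
$(w,d)$-disjunct matrix is already enough.

\section{The one-sided case}

Write $[n]=\{1,\dots,n\}$ and $\supp\x=\{j:x_j\ne0\}$.

\begin{den}[\cite{CCGH}]\label{disjunct}
Let $w>0$ and let $r$ be a positive integer. A $q$-ary $t\times n$ matrix $A$ is
additive $(w,r)$-disjunct if, whenever $S\subseteq[n]$, $|S|\le r$ and
$k\in[n]\setminus S$, some row $i$ satisfies
\begin{equation}\label{row}
a_{ik}>w\sum_{j\in S}a_{ij}.
\end{equation}
\end{den}

The entries of $A$ are nonnegative, so the property is preserved when $w$ or $r$
is decreased. The following lemma serves both the one-sided and the general
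case.

\begin{la}\label{dominance}
If $A$ is additive $(1,r)$-disjunct, then $A\h\ne\zero$ for every nonzero
$(r+1)$-sparse vector $\h\in\real^n$.
\end{la}
\proof Choose $k$ with $|h_k|$ largest and put $S=(\supp\h)\setminus\{k\}$. Then
$|S|\le r$, so some row $i$ satisfies (\ref{row}) with $w=1$. In that row,
$$|(A\h)_i|\;\ge\; a_{ik}|h_k|-\sum_{j\in S}a_{ij}|h_j|
\;\ge\;|h_k|\Big(a_{ik}-\sum_{j\in S}a_{ij}\Big)\;>\;0.$$
\qed

When $D$ is nonnegative, the test of \cite[Lemma 2.3]{CCGH}, which we reprove
below, reveals the support. One linear system then gives the values. Feige and
Lellouche \cite{FL20} likewise select candidates and then solve a linear system
in quantitative group testing with random matrices.

\begin{thm}\label{oneside}
Let $0<c\le C$, $D\subseteq\{0\}\cup[c,C]$ and $w\ge C/c$. Every additive
$(w,d)$-disjunct $t\times n$ matrix $A$ identifies every $d$-sparse $\x\in D^n$
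in $O(tn+td^2)$ operations.
\end{thm}
\proof Put $S=\supp\x$. If $k\in S$, then $v_i\ge ca_{ik}$ for all $i$. If
$k\notin S$, then a row satisfying (\ref{row}) has
$v_i\le cw\sum_{j\in S}a_{ij}<ca_{ik}$. Hence $S$ is found in $O(tn)$
operations. Since $w\ge1$, the columns indexed by $S$ are linearly independent
by Lemma \ref{dominance}. Gaussian elimination on them yields $\x$ in $O(td^2)$
operations.\qed

For constant $d$, as assumed in \cite{CCGH}, the cost is $O(tn)$. This implies
the one-sided result \cite[Corollary 2.4]{CCGH}, whose cost is $O(|D|tn)$ and
whose $w$ is at least the ratio of the largest to the smallest positive element
of $D$. A nonpositive $D$ is handled by negating $\vv$.

\section{The general case}

We now allow entries of both signs.

\begin{thm}\label{main}
Every additive $(1,2d-1)$-disjunct $t\times n$ matrix $A$ identifies every
$d$-sparse $\x\in\real^n$ in $O(tn^d)$ operations. The implied constant is
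absolute.
\end{thm}
\proof For each $d$-subset $T$ of $[n]$, use Gaussian elimination to look for a
solution of $A\y=\vv$ with $\supp\y\subseteq T$, and output the first solution
found. One is found, because some $T$ contains $\supp\x$. It equals $\x$ by
Lemma \ref{dominance}, because $\x-\y$ is $2d$-sparse and $A(\x-\y)=\zero$. Each
system has $t$ equations in $d$ unknowns and costs $O(td^2)$ operations. The
total is $O(tn^d)$, since $\binom nd d^2\le n^dd^2/d!\le 2n^d$.\qed

For the remaining statements, let
$D=\{z_{m_2},\dots,z_1,0,c_1,\dots,c_{m_1}\}$, where
$z_{m_2}<\dots<z_1<0<c_1<\dots<c_{m_1}$, and put $c_0=z_0=0$. The main theorem
of \cite{CCGH} is now a special case.

\begin{cor}[{\cite[Theorem 3.2]{CCGH}}]\label{original}
Suppose that
$$w\ge\max\left\{\max_{0\le i<m_1}\frac{c_{m_1}-c_i-z_{m_2}}{c_{i+1}-c_i},\;
\max_{1\le i\le m_2}\frac{z_{i-1}-z_{m_2}}{z_{i-1}-z_i}\right\}.$$
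Every $q$-ary additive $(w,2d)$-disjunct $t\times n$ matrix identifies every
$d$-sparse $\x\in D^n$ in $O(|D|tn^{d+1})$ operations.
\end{cor}
\proof The term $i=m_2$ of the second maximum equals $1$. Thus $w\ge1$, and
Theorem \ref{main} applies.\qed

Neither disjunctness parameter in Theorem \ref{main} can be lowered if all
$d$-sparse real vectors are to be identified.

\begin{example}\rm
The matrix $(1\;\;1)$ is additive $(w,r)$-disjunct for all $0<w<1$ and all $r$,
but it gives $(1,0)$ and $(0,1)$ the same outcome.

Next let $d\ge2$ and $w>0$, and take an integer $L>w$. Let $A$ consist of a
column of ones followed by $L$ times the identity matrix of order $2d-1$. This
matrix is additive $(w,2d-2)$-disjunct. Indeed, for the first column, any $2d-2$
other columns vanish together in some row. For any other column, the row
containing its entry $L$ satisfies (\ref{row}). However, $A$ annihilates
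$(L,-1,\dots,-1)\in\real^{2d}$, which is a difference of two $d$-sparse
vectors.\qed
\end{example}

If we do use the set $D$, then the first term of the threshold in Corollary
\ref{original} allows $2d$ to be replaced by $d$.

\begin{thm}\label{half}
Suppose that $w\ge(c_{m_1}-z_{m_2})/c_1$. Every additive $(w,d)$-disjunct
$t\times n$ matrix $A$ identifies every $d$-sparse $\x\in D^n$ in
$O((t+|D|)n^d)$ operations.
\end{thm}
\proof Let $\x,\y\in D^n$ be distinct and $d$-sparse. Put $\h=\x-\y$,
$P=\{j:h_j>0\}$, $N=\{j:h_j<0\}$ and $H=\max_j|h_j|$. Then $|P|+|N|\le2d$ and
$H\le c_{m_1}-z_{m_2}\le wc_1$. We claim that, after exchanging $\x$ and $\y$ if
necessary, $|N|\le d$ and $wh_k\ge H$ for some $k\in P$.

If $|P|\le d$ and $|N|\le d$, arrange that $h_k=H$ for some $k$, and use
$w\ge1$. Otherwise arrange that $|P|>d$. Then $|N|<d$, and some $k\in P$ has
$y_k=0$, so that $h_k=x_k\ge c_1$. This proves the claim.

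A row satisfying (\ref{row}) for this $k$ and $S=N$ now gives
$$(A\h)_i\;\ge\; a_{ik}h_k-H\sum_{j\in N}a_{ij}
\;\ge\; h_k\Big(a_{ik}-w\sum_{j\in N}a_{ij}\Big)\;>\;0.$$
Hence distinct $d$-sparse vectors in $D^n$ have distinct outcomes.

To decode, run the search in the proof of Theorem \ref{main}, but accept a
solution only if its entries lie in $D$. This adds $O(d|D|)$ operations for each
$T$, which gives the stated total. By the above, only $\x$ can be accepted. It
is accepted when $T\supseteq\supp\x$, because that system has a unique solution
by Lemma \ref{dominance}.\qed

\subsection*{Concluding remarks}

Table \ref{comparison} compares the results for the general case, with $w_D$
denoting the threshold in Corollary \ref{original}. All three decoders enumerate
subsets of columns, so the exponent of $n$ grows with $d$. We do not know
whether every additive $(1,2d-1)$-disjunct matrix can be decoded in a number of
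operations polynomial in $t$, $n$ and $d$.

\begin{table}[ht]
\centering\small
\caption{Hypotheses and decoding costs in the general case}\label{comparison}
\medskip
\begin{tabular}{llll}
\hline
 & Entries & Additive disjunctness & Operations\\
\hline
\cite[Theorem 3.2]{CCGH} & $D$ & $(w_D,\,2d)$ & $O(|D|tn^{d+1})$\\
Theorem \ref{main} & $\real$ & $(1,\,2d-1)$ & $O(tn^d)$\\
Theorem \ref{half} & $D$ & $((c_{m_1}-z_{m_2})/c_1,\,d)$ & $O((t+|D|)n^d)$\\
\hline
\end{tabular}
\end{table}

\end{document}
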